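# How much redundancy does regression in RADWT dictionaries need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals that mix transients and sustained oscillations are commonly regressed on a union of Rational-Dilation Wavelet Transform (RADWT) frames, one for each Q-factor. The number of atoms that this task really requires is studied. In any basis of the $n$-dimensional signal space, some wavelet with Q-factor at most $Q$ has coefficients of $\ell_1$ norm at least $cQ^{1/4}$. It is shown that the Haar basis together with only $o(n)$ further unit vectors represents all these wavelets with $\ell_1$ norm $Q^{o(1)}$. More precisely, a loss $Q^{o(1)}$ is attainable with $(1+\rho)n$ atoms if and only if $\rho\ge Q^{-o(1)}$. For given RADWT frames, exact expansions with $n^{o(1)}$ terms are also obtained. The construction shares atoms among channels, preserves joint sparsity, and yields an oracle inequality for the group lasso.

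**Keywords:** RADWT, redundancy, sparse representation, group lasso, multichannel

**MSC:** 42C15, 42C40, 62G08

## 1 Introduction

This paper concerns the size of a dictionary in which transients and oscillations are both sparse. Following Selesnick [13], De Canditiis and De Feis [5] describe a multichannel signal by two RADWT frames. A frame with low Q-factor carries the transients, which are common to all channels. A frame with high Q-factor carries the oscillations of each channel. They justify this overcomplete design by the failure of a single basis to represent such signals efficiently.

That argument shows that some redundancy is needed, but it does not say how much. The question is pressing for the RADWT because its Q-factor is tunable. Each additional Q-factor brings a complete frame, and covering all Q-factors up to $Q$ in the usual way takes about $n\log Q$ atoms. One might expect every dictionary of $O(n)$ atoms to lose a power of $Q$.

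We prove that a basis does lose a power of $Q$, with exponent exactly $1/4$, but that a vanishing fraction of additional atoms removes the power altogether. We also determine how small this fraction can be. The construction comes from the multichannel design of [5], which gives each channel its own copy of the oscillatory frame. It turns out that the channels can share a much smaller set of atoms, and that a single long signal can be treated as many channels.

Section 2 states the model and the question. Section 3 presents the estimator and the construction, and relates them to earlier work. Section 4 contains the results and Section 5 a small example. The proofs are collected in the Appendix.

## 2 The data model

As in [5], we observe $K$ real signals of length $n$,
$$
\mathbf y^{(k)}=\mathbf f^{(k)}+\boldsymbol\varepsilon^{(k)},\qquad 
\mathbf f^{(k)}=\Psi\alpha_0+\Phi\beta_0^{(k)},\qquad k=1,\dots,K,\tag{1}
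$$
with independent errors $\boldsymbol\varepsilon^{(k)}\sim N(0,\sigma^2I)$. The real matrices $\Psi$ and $\Phi$ are RADWT frames [2], with $d\ge n$ columns in total. Time is indexed by $t=0,\dots,n-1$. We write $e(x)=e^{2\pi ix}$, and $F_n=(n^{-1/2}e(-tt'/n))_{t,t'}$ is the unitary Fourier matrix.

A **$Q$-atom** is a vector
$$
a(t)=\frac1{\sqrt{nb}}\sum_{\nu\in\mathbb Z}w\Big(\frac{\nu-\nu_0}{b}\Big)\,e\Big(\frac{\nu(t-\tau)}n\Big),\tag{2}
$$
where $b,\nu_0,\tau$ are real, $1\le b\le n$, $|\nu_0|\le Qb$, and $w$ is any 1-Lipschitz function vanishing outside $[-1,1]$. Thus $Q$ bounds the ratio of centre frequency to half-bandwidth. Position, scale and shape are free.

We use two hypotheses on the frames, one at a time.

**(H1)** Each column of $\Psi$ and $\Phi$ is a linear combination of $Q$-atoms with coefficients of $\ell_1$ norm at most $\kappa$.

**(H2)** The matrix $[\Psi\ \Phi]$ is a concatenation of subbands $F_n^*W_jF_{n_j}$ with $n_j\le n$. Each $W_j$ has operator norm at most $\kappa$ and at most two nonzero entries per column.

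By Poisson summation, a periodized and sampled dilate of a real band-pass wavelet with Lipschitz spectrum is a multiple of a sum of two vectors (2), provided its half-bandwidth lies in $[1,n]$. This gives (H1) for every rational dilation, with $\kappa$ depending only on the shape of the spectrum. Hypothesis (H2) describes the periodic filter bank. A subband consists of $n_j$ equispaced translates of one filter, whose spectrum occupies at most two intervals of $n_j$ frequencies.

A **dictionary** $D$ is a real or complex matrix with $n$ rows whose columns, the atoms, have Euclidean norm at most one. The cost of a vector $f$ is
$$
\|f\|_D=\inf\{\|\theta\|_1: D\theta=f\}.
$$
Our question concerns the least loss attainable with redundancy $1+\rho$:
$$
\mathcal L(n,Q,\rho)=\inf_{D\text{ with at most }(1+\rho)n\text{ atoms}}\ \ \sup_{Q\text{-atoms }a}\|a\|_D .
$$

## 3 Inference

We replace both frames in (1) by one real dictionary $D$ with at most $2n$ atoms. Fix $x>0$ and put $z=\sqrt{2x+2\log(2n)}$. For $\theta=(\alpha,\beta^{(1)},\dots,\beta^{(K)})$ define
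$$
\operatorname{pen}(\theta)=2\sigma z\sqrt K\,\|\alpha\|_1+2\sigma(\sqrt K+z)\sum_j\big\|(\beta_j^{(1)},\dots,\beta_j^{(K)})\big\|_2 .
$$
This is the penalty of [5], with each of its two weights matched to the noise. The estimator is $\hat{\mathbf f}^{(k)}=D\hat\alpha+D\hat\beta^{(k)}$, where
$$
\hat\theta\in\arg\min_\theta\Big\{\sum_{k=1}^K\|\mathbf y^{(k)}-D\alpha-D\beta^{(k)}\|_2^2+\operatorname{pen}(\theta)\Big\}.\tag{3}
$$

### 3.1 Algorithm

The basic step in the construction of $D$ treats the two extreme resonances, spikes and sinusoids, on many channels at once.

Let $1\le h\le m$ be integers, and let time range over $G=\mathbb Z_{P_1}\times\dots\times\mathbb Z_{P_{2m}}$. For $X\subseteq\{1,\dots,2m\}$, let $F_X$ be the unitary Fourier transform in the coordinates belonging to $X$. Label $\binom{2m}m$ channels by the sets $X$ of size $m$. We write $\mathbf e_X\otimes f$ for the signal $f$ placed in channel $X$, and $\delta_t$ for the spike at $t$.

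For each set $T$ of size $m-h$ and each $t\in G$, define the shared atom
$$
\mathbf z_{T,t}=\sum_{|X|=m}\omega(|X\cap T|)\ \mathbf e_X\otimes F_XF_T^{-1}\delta_t,
\qquad
\omega(v)=\frac{(-1)^vh}{v+h}\binom m{v+h}^{-1}.\tag{4}
$$
When $\sqrt m\ll h\ll m$, there are far fewer sets $T$ than channels. Nevertheless, every sinusoid in every channel is a short combination of spikes and shared atoms (Proposition 2).

A two-dimensional Fourier transform consists of two multichannel transforms, so the saving passes to a single signal. A chirp embedding then extends it to every length (Proposition 3). Finally, the Haar coefficients of a $Q$-atom are essentially sinusoids on blocks of length at most $Q^2$ (Proposition 4). The dictionary $D$ consists of the Haar basis and the shared atoms of these blocks.

### 3.2 Connections with literature

The multiscale time-frequency dictionary of Mallat and Zhang [10] covers all resonances with order $n\log n$ atoms. Mulayoff and Michaeli [12] study the overcompleteness needed to make arbitrary signals sparse. We know of no earlier study of $\mathcal L$. Our lower bounds are in the spirit of the uncertainty principles of [6] and of packing arguments such as [9, Lemma 3.2].

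The closest upper bounds concern matrix rigidity. Alman and Williams [1] showed that the Walsh–Hadamard matrix is a sparse matrix plus a matrix of low rank, and Dvir and Liu [8] did the same for $F_n$. Following ideas of Sinai [14], Malykhin [11, Theorem 1.4] proved that for each $\eta>0$ and large $n$, the matrix $F_n$ differs from a matrix of rank $n^{1-a(\eta)}$ by rows of $\ell_1$ norm at most $n^\eta$, where $a(\eta)>0$.

These statements do not give sparse representations. One can append a basis of the low-rank part to the spikes, but a sinusoid may then use all the appended atoms. Proposition 3 makes the low-rank part sparse as well, with unit atoms and small coefficients. Without the norm constraints, such a factorization is a succinct linear data structure in the sense of [7].

Several ingredients come from this literature. Binomial concentration is used as in [1]. Coprime factorization and Bluestein's chirp identity [3] are used as in [8], and a passage from powers of a highly composite cyclic group to a single cyclic group appears in [11]. Recent Fourier circuits also use auxiliary labelled copies to apply many commuting operators a few at a time; see Ye [16, Lemma 15.3] and the work of Alman cited there. That mechanism is a close relative of (4), in a model where the size of the coefficients is unrestricted. The explicit atoms (4) control the number of terms, the coefficients and the norms together, as a lasso requires.

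## 4 Theoretical properties

**Notations.** The letters $c,C$ denote positive absolute constants, which may change from line to line. For $N\ge1$ and $0<\rho\le1$ put
$$
\Lambda(N,\rho)=\sqrt{\lambda\,\log N\,\log\Big(2+\frac{\log N}{\lambda}\Big)},\qquad \lambda=\log\frac e\rho .
$$
This function increases with $N$. It changes by a bounded factor when $N$ is squared or $\rho$ is divided by a constant.

**Theorem 1.** *Let $16\le Q\le n$.*

*(i) For $0<\rho\le1$ there is a real dictionary $D$, made of the Haar basis and at most $\rho n$ further atoms, such that every $Q$-atom satisfies*
$$
\|a\|_D\le \exp\{C\Lambda(Q,\rho/\log Q)\}.\tag{5}
$$

*(ii) For every $\rho\ge0$, $\ \mathcal L(n,Q,\rho)\ge c\,(Q^{-1/2}+\rho)^{-1/2}$. Moreover, $\mathcal L(n,Q,0)\le CQ^{1/4}\log Q$.*

*(iii) For every $\rho\ge0$, $\ \mathcal L(n,Q,\rho)^5\ge c\,(\log Q)/(1+\rho)$.*

*Consequently, as $Q\to\infty$ with arbitrary $n=n(Q)\ge Q$ and $\rho=\rho(Q)$,*
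$$
\mathcal L(n,Q,\rho)=Q^{o(1)}\quad\Longleftrightarrow\quad \rho\ge Q^{-o(1)} .
$$

For example, $n/\log Q$ additional atoms reduce the loss from $Q^{1/4+o(1)}$ to $\exp(C\sqrt{\log Q}\,\log\log Q)$. If $\rho=Q^{-\gamma}$ with fixed $0<\gamma\le1/2$, then for large $Q$
$$
cQ^{\gamma/2}\le\mathcal L(n,Q,\rho)\le Q^{C\sqrt{\gamma\log(1/\gamma)}}.\tag{6}
$$
By (iii), the loss cannot be bounded unless the redundancy is at least of order $\log Q$.

When the frames are given in advance, the number of nonzero coefficients can be controlled too.

**Theorem 2.** *Assume (H2), and let $n\ge2$ and $0<\rho\le1$. There is a real dictionary, made of the $n$ spikes and at most $\rho n$ further atoms, in which every column of $[\Psi\ \Phi]$ is an exact combination of at most*
$$
L=\exp\{C\Lambda(n,\rho n/d)\}
$$
*atoms, with coefficients of $\ell_1$ norm at most $\kappa L$.*

Hypothesis (H2) allows any number of frames. Hence any union of such frames with $d=n^{1+o(1)}$ columns is $n^{o(1)}$-sparse in a dictionary of $(1+o(1))n$ atoms. The change of coefficients is linear and the same in all channels, so a joint support of size $s$ is mapped into a joint support of size at most $Ls$.

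**Corollary.** *Assume (H1), and let $\theta_0=(\alpha_0,\beta_0^{(1)},\dots,\beta_0^{(K)})$. Let $D$ be the dictionary of Theorem 1(i) and $L$ the right side of (5). With probability at least $1-3e^{-x}$, the estimator (3) satisfies*
$$
\frac1{nK}\sum_{k=1}^K\|\hat{\mathbf f}^{(k)}-\mathbf f^{(k)}\|_2^2\le \frac{2\kappa L}{nK}\operatorname{pen}(\theta_0).
$$

Up to the factor $\kappa L$, this is the usual slow-rate bound [4, Chapter 6] for an estimator that knows $\Psi$ and $\Phi$. About these frames, (3) uses only the upper bound $Q$. The bound concerns the signals $\mathbf f^{(k)}$, not their two components separately.

## 5 A worked example

Take $n=13\cdot15\cdot16\cdot17=53040$, $m=2$ and $h=1$, which gives six channels. The spikes and sinusoids of all channels number $12n$. By Proposition 5, in any basis of $\mathbb C^{6n}$ one of them costs at least $n^{1/4}>15$.

Formula (4) gives $4n$ shared atoms. Here $\omega(0)=1/2$ and $\omega(1)=-1/2$, so each has norm $\sqrt{3/2}$. By identity (7) below, every sinusoid is one spike plus a combination of at most $16+17$ shared atoms. After these atoms are normalized, its cost is at most
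$$
1+\sqrt{3/2}\,\big(\sqrt{16}+\sqrt{17}\big)<11 .
$$

## 6 Conclusions

Overcompleteness is needed to represent all resonances, but very little of it suffices. The polynomial loss of a basis disappears exactly when the excess redundancy is not polynomially small. These results are asymptotic, and no practical gain is claimed at the small Q-factors used in [5].

The exponent in (6) remains undetermined between the orders $\gamma$ and $\sqrt{\gamma\log(1/\gamma)}$. Recent rigidity lower bounds [15] suggest that a square root is unavoidable for exact sparsity, but they do not bound the $\ell_1$ cost.

## Appendix

We first establish five propositions. For $L\ge1$, call a matrix $A$ **$(r,L)$-compressible** if $A=S+BR$, where

- $B$ has at most $r$ columns, each of norm at most one;
- each column of $\binom SR$ has at most $L$ nonzero entries and $\ell_1$ norm at most $L$.

Thus the columns of $A$ are sparse in the dictionary $[I\ B]$. Replacing $B$ by $[\operatorname{Re}B\ \operatorname{Im}B]$ makes this dictionary real and at most doubles $r$ and $L$. For a real vector in a real dictionary, the coefficients may be replaced by their real parts.

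**Proposition 1.**

*(a) Compressibility is preserved when rows or columns are permuted, deleted, or multiplied by numbers of modulus at most one.*

*(b) A direct sum or a horizontal concatenation of $(r_i,L)$-compressible matrices is $(\sum r_i,L)$-compressible.*

*(c) If $A_i$ is $(r_i,L_i)$-compressible for $i=1,2$, and $A_1$ has operator norm at most one, then $A_1A_2$ is $(r_1+r_2,L_1L_2)$-compressible.*

*Proof.* Parts (a) and (b) are immediate. For (c), write
$$
A_1A_2=S_1S_2+B_1(R_1S_2)+(A_1B_2)R_2 .
$$
The columns of $A_1B_2$ have norm at most one. Each entry of $S_2$ is replaced by at most $L_1$ coefficients, whose total modulus is at most $L_1$ times its own. The entries of $R_2$ are unchanged. ∎

**Proposition 2.** *Let $1\le h\le m$ and $2\le P_i\le P$ for all $i$, and let $F_G$ be the unitary Fourier matrix of $G$. Put*
$$
K_0=\binom{2m}m,\qquad \eta=e^{-h^2/(2m)},\qquad L_0=(emP/h)^{3h}.
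$$
*Then $I_{K_0}\otimes F_G$ is $(\eta K_0|G|,L_0)$-compressible. Every convolution matrix on $G\times G$ of operator norm at most one is $(8\eta|G|^2,L_0^4)$-compressible.*

*Proof.* The beta integral $\binom{m-i}h^{-1}=h\int_0^1x^{m-h-i}(1-x)^{h-1}dx$ gives, for $0\le v\le m-h$,
$$
\sum_{i=0}^v(-1)^i\binom vi\binom{m-i}h^{-1}
=(-1)^vh\int_0^1x^{m-h-v}(1-x)^{v+h-1}dx=\omega(v).
$$
Hence $\omega(|X\cap T|)=\sum_{Z\subseteq X\cap T}(-1)^{|Z|}\binom{m-|Z|}h^{-1}$.

Let $|Y|=m$. A set $Z\subseteq Y$ of size $i\le m-h$ lies in exactly $\binom{m-i}h$ sets $T\subseteq Y$ of size $m-h$. Therefore
$$
\sum_{T\subseteq Y}\omega(|X\cap T|)=\phi(|X\cap Y|),\qquad \phi(u)=\sum_{i=0}^{m-h}(-1)^i\binom ui .
$$
We have $\phi(0)=1$ and $\phi(u)=(-1)^{m-h}\binom{u-1}{m-h}$ for $u\ge1$. In particular, $\phi$ vanishes for $1\le u\le m-h$.

Next, (4) gives
$$
\sum_{t'\in G}(F_TF_Y^{-1})(t',t)\,\mathbf z_{T,t'}=\sum_X\omega(|X\cap T|)\,\mathbf e_X\otimes F_XF_Y^{-1}\delta_t .
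$$
Sum over $T\subseteq Y$. The only channel disjoint from $Y$ is its complement $\bar Y$, so
$$
\begin{aligned}
\mathbf e_{\bar Y}\otimes F_{\bar Y}F_Y^{-1}\delta_t
={}&\sum_{T\subseteq Y}\sum_{t'\in G}(F_TF_Y^{-1})(t',t)\,\mathbf z_{T,t'}\\
&-\sum_{X:\,|X\cap Y|>m-h}\phi(|X\cap Y|)\ \mathbf e_X\otimes F_XF_Y^{-1}\delta_t .
\end{aligned}\tag{7}
$$
Inverting a Fourier factor only permutes its columns. As $Y$ and $t$ vary, the left side therefore runs through all columns of $I_{K_0}\otimes F_G$.

We now bound the norms of the shared atoms. Put $\zeta=em/h\ge e$, so that $\sum_{i\le h}\binom mi\le\zeta^h$. For $0\le v\le m-h$,
$$
\frac{\binom{m-h}v}{\binom m{v+h}}=\frac{\binom{v+h}h}{\binom mh}\le1,
\qquad
\frac{\binom{m+h}{v+h}}{\binom m{v+h}}=\frac{\binom{m+h}h}{\binom{m-v}h}\le(2\zeta)^h .
$$
There are $\binom{m-h}v\binom{m+h}{v+h}$ channels with $|X\cap T|=v$. Consequently
$$
\|\mathbf z_{T,t}\|_2^2\le(2\zeta)^h\sum_{v\ge0}\frac{h^2}{(v+h)^2}\le(h+1)(2\zeta)^h\le\zeta^{4h}.
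$$

Let the columns of $B$ be the vectors $\zeta^{-2h}\mathbf z_{T,t}$. The first sum in (7) uses at most $\zeta^hP^h$ of them, with coefficients of modulus at most $\zeta^{2h}$. The second sum involves $\sum_{i<h}\binom mi^2\le\zeta^{2h}$ channels. Each of these has $|X\triangle Y|<2h$, so it contributes at most $P^{2h}$ spikes, with coefficients of modulus at most $\binom{m-1}{h-1}\le\zeta^h$. The number of terms and their $\ell_1$ norm are both at most $2\zeta^{3h}P^{2h}\le L_0$.

The number of sets $T$ satisfies
$$
\binom{2m}{m-h}=K_0\prod_{i=1}^h\Big(1-\frac h{m+i}\Big)\le\eta K_0,
$$
which proves the first claim.

Since $|G|\ge4^m\ge K_0$, the matrix $I_{|G|}\otimes F_G$ is a submatrix of a direct sum of at most $2|G|/K_0$ copies of $I_{K_0}\otimes F_G$. It is therefore $(2\eta|G|^2,L_0)$-compressible, and so is $F_G\otimes I_{|G|}$. Their product $F_{G\times G}$ is $(4\eta|G|^2,L_0^2)$-compressible. A convolution of norm at most one equals $F_{G\times G}^*\Delta F_{G\times G}$ with $\Delta$ a diagonal contraction. Proposition 1 completes the proof. ∎

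**Proposition 3.** *For all $n\ge1$ and $0<\rho\le1$, the matrix $F_n$ is $(\rho n,e^{C\Lambda(n,\rho)})$-compressible.*

*Proof.* The matrix $F_n$ is $(0,n)$-compressible, which suffices when $\log n\le C_0\lambda$. We may thus assume $\log n>C_0\lambda$ for a large absolute constant $C_0$. Put
$$
\lambda_0=\lceil\lambda\rceil,\qquad M=4\lambda_0,\qquad g=\lceil n^{1/M}\rceil,
$$
so that $n\le g^M\le2^Mn$.

*Choice of the group.* Multiply the odd primes $3,5,7,\dots$ for as long as the product stays below $3g$. Then multiply by the least power of two that brings it to at least $3g$. The result $N\in[3g,6g)$ is a product of $s$ pairwise coprime integers greater than one.

The power of two is less than twice the first unused odd prime. By Chebyshev's estimate, all the factors are thus at most $P=Cs^2$. From $s!\le N\le P^s$ we obtain $s\log s\le C(\log n)/\lambda$, and also $s\ge36$ if $C_0$ is large.

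By the Chinese remainder theorem, $G=\mathbb Z_N^{M/2}$ is a product of $2m$ cyclic groups of order at most $P$, where $m=s\lambda_0$. Take $h=\lceil6\sqrt s\rceil\lambda_0\le m$. Then $\eta\le e^{-18\lambda_0}$ and $|G|^2\le12^Mn\le e^{10\lambda_0}n$, whence
$$
8\eta|G|^2\le\rho n.\tag{8}
$$

*Embedding.* Let $\chi(t)=n^{-1/2}e(t^2/(2n))$ for $t\in\mathbb Z$. For any integer $j$, the matrix
$$
A_j=(\chi(j+t-t'))_{0\le t,t'<g^M}
$$
equals $(n^{-1/2}e(-tt'/n))_{0\le t,t'<g^M}$ up to unimodular row and column factors. The latter matrix contains $F_n$, and it is contained in a $2^M\times2^M$ array of copies of $F_n$. So $\|A_j\|\le2^M$, and it is enough to compress $A_0$.

For $u\in\mathbb Z^M$ write $[u]=\sum_{i=0}^{M-1}u_ig^i$. Let $U=\{0,\dots,g-1\}^M$ and $V=\{-g,\dots,2g-1\}^M$. On $\mathbb Z_N^M=G\times G$ define
$$
f(y)=g^{-M}\sum_{\substack{u\in U,\ v\in V\\ v-u\equiv y\ (\mathrm{mod}\ N)}}\chi([v]-[u]).
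$$
Suppose all $|y_i|<g$. Since $N\ge3g$, the congruence forces $v=u+y$, and this point lies in $V$. Thus $f(y)=\chi([y])$. It follows that $A_0$ is the $U\times U$ submatrix of convolution by $f$.

The eigenvalues of this convolution are
$$
g^{-M}\sum_{v\in V}\sum_{u\in U}\chi([v]-[u])\,\vartheta(v)\overline{\vartheta(u)},
$$
where $\vartheta$ ranges over the characters. The set $V$ is a disjoint union of $3^M$ translates of $U$. Each translate contributes the bilinear form of some $A_j$ at two unit vectors. The convolution therefore has norm at most $6^M$.

By Proposition 2 and (8), $F_n$ is $(\rho n,6^ML_0^4)$-compressible. Since $m/h\le\sqrt s$,
$$
\log(6^ML_0^4)\le C\lambda\sqrt s\,\log s=C\lambda\sqrt{s\log s}\,\sqrt{\log s}\le C\Lambda(n,\rho).\qquad∎
$$

A *dyadic interval* is a set $\{j2^i,\dots,(j+1)2^i-1\}$ contained in $\{0,\dots,n-1\}$. The Haar basis consists of the normalized indicators of the maximal dyadic intervals and of the vectors
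$$
\mathbf h_J=|J|^{-1/2}(1_{J_{\rm left}}-1_{J_{\rm right}}),\qquad J\text{ dyadic},\ |J|\ge2 .
$$
For dyadic $I$ with $|I|\ge2^{i+1}$, let $H_{I,i}$ be the matrix whose $2^i$ columns are the $\mathbf h_J$ with $J\subseteq I$ and $|J|=2^{-i}|I|$, ordered from left to right. For fixed $i$, different $I$ give disjoint sets of columns.

A *tone* in $\mathbb C^N$ is a unit vector $v=(N^{-1/2}e(\xi l))_{0\le l<N}$ with $\xi\in\mathbb R$. The usual estimate for the Dirichlet kernel gives
$$
\|F_N^*v\|_1\le C\log(2N).\tag{9}
$$

**Proposition 4.** *Every $Q$-atom is a linear combination, with coefficients of $\ell_1$ norm at most $C$, of Haar basis vectors and of vectors*
$$
\sum_{i:\ 2^i\le \min(Q^2,\,|I|/2)}c_i\,H_{I,i}v_i,\tag{10}
$$
*where $I$ is dyadic, the $v_i$ are tones, and $|c_i|\le\min(1,Q2^{-i})$.*

*Proof.* Put $\xi=\nu_0/n$ and write (2) as $a(t)=e(\xi t)E(t)$ for real $t$. The numbers $w_\nu=w((\nu-\nu_0)/b)$ satisfy $\sum|w_\nu|^2\le Cb$ and $\sum|w_\nu-w_{\nu-1}|^2\le C/b$. For $Z(x)=\sum w_\nu e(\nu x)$, the Cauchy–Schwarz inequality and Parseval's identity give
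$$
\int_{-1/2}^{1/2}|Z|\le\Big(\frac\pi b\int_{-1/2}^{1/2}(1+b^2x^2)|Z(x)|^2dx\Big)^{1/2}\le C,
$$
where we used $|1-e(x)|\ge4|x|$. The same bound holds with $xw(x)$ in place of $w(x)$. With $T=\lfloor n/b\rfloor$, it follows that
$$
\int_0^{2n}|E|\le CT^{1/2},\qquad \int_0^{2n}|E'|\le CT^{-1/2}.
$$

Cut the time axis into consecutive intervals of $T$ points, the last possibly shorter. On the interval starting at $t_0$, summation by parts expresses $E$ as a combination of indicators of subintervals. The coefficients have total modulus at most $\int_{t_0}^{t_0+T}(|E|/T+2|E'|)$. Summed over all intervals, this is at most $CT^{-1/2}$.

Each subinterval is a disjoint union of dyadic intervals $I$, at most two of each length, so $\sum|I|^{1/2}\le CT^{1/2}$. Hence $a$ is a combination, with coefficients of $\ell_1$ norm at most $C$, of vectors
$$
f(t)=|I|^{-1/2}e(\xi t)1_I(t),\qquad |\xi|\,|I|\le Q .
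$$

Expand such a vector orthogonally as
$$
f=c'|I|^{-1/2}1_I+\sum_i c_iH_{I,i}v_i,\qquad |c'|\le1,\quad |c_i|\le1 .
$$
Translating $J$ by $|J|$ multiplies $\langle f,\mathbf h_J\rangle$ by a fixed phase, so the unit vectors $v_i$ can be taken to be tones. Pairing the two halves of $J$ gives $|\langle f,\mathbf h_J\rangle|\le C2^{-i/2}|\xi||J|$, and thus $|c_i|\le CQ2^{-i}$.

The Haar coefficients of $|I|^{-1/2}1_I$ have $\ell_1$ norm at most $\sum_{j\ge0}2^{-j/2}$. Those of the terms with $2^i>Q^2$ have $\ell_1$ norm at most $\sum_{2^i>Q^2}CQ2^{-i/2}\le C$. What remains is a bounded multiple of a vector (10). ∎

**Proposition 5.** *Let $U_1U_1^*=U_2U_2^*=I_n$. Suppose $|\langle u,v\rangle|\le\mu\|u\|_2\|v\|_2$ for all columns $u$ of $U_1$ and $v$ of $U_2$. If $D$ has at most $n+r$ atoms and $\|u\|_D\le L\|u\|_2$ for all columns of both matrices, then*
$$
L\ge(\mu+2r/n)^{-1/2}.
$$

*Proof.* Discard zero columns and write $U_i=DR_i$ with coefficients of least $\ell_1$ norm. For the $j$-th atom put
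$$
w_i(j)=\sum_u|R_i(j,u)|\,\|u\|_2,\qquad w=w_1+w_2 .
$$
Then $\sum_jw_i(j)\le L\sum_u\|u\|_2^2=Ln$. Delete the atoms with $w(j)=0$ and set
$$
E=D\operatorname{diag}(w)^{1/2},\qquad G_i=\operatorname{diag}(w)^{-1/2}R_iU_i^* .
$$
We have $EG_i=I_n$ and $\|E\|_F^2\le2Ln$. By the Cauchy–Schwarz inequality,
$$
\|G_if\|_2^2\le\sum_j\sum_u|R_i(j,u)|\,\frac{|u^*f|^2}{\|u\|_2}\le L\|f\|_2^2 .
$$
The coherence assumption gives
$$
|\operatorname{tr}(G_1G_2^*)|\le\mu\sum_j\frac{w_1(j)w_2(j)}{w(j)}\le\frac{\mu Ln}2 .
$$

Let $\Pi$ be the orthogonal projection onto $\ker E$, which has rank at most $r$. Let $E^+$ be the pseudoinverse of $E$. Since $(I-\Pi)G_i=E^+$,
$$
\operatorname{tr}(G_2^*G_1)=\|E^+\|_F^2+\operatorname{tr}(G_2^*\Pi G_1).
$$
The last trace has modulus at most $rL$. Also $n=\operatorname{tr}(EE^+)\le\|E\|_F\|E^+\|_F$, so $\|E^+\|_F^2\ge n/(2L)$. Therefore $n/(2L)\le\mu Ln/2+rL$, which is the claim. ∎

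**Proof of Theorem 1.**

(i) Put $\rho'=\rho/(8\log Q)$. There are at most $4\log Q$ integers $i\ge0$ with $2^i\le Q^2$. For each, Proposition 3 gives $F_{2^i}=S_i+B_iR_i$ with at most $\rho'2^i$ columns in $B_i$. Append to the Haar basis the real and imaginary parts of the columns of all the matrices $H_{I,i}B_i$.

For fixed $i$ the blocks $H_{I,i}$ are disjoint, so they contribute at most $2\rho'n$ atoms. The total is at most $\rho n$. By (9), a vector (10) costs at most $C(\log Q)^2e^{C\Lambda(Q^2,\rho')}$. The logarithmic factor is absorbed because $\Lambda(Q,\cdot)\ge c\sqrt{\log Q}$. Proposition 4 now gives (5).

(ii) For the upper bound, choose $i_0$ with $\sqrt Q\le2^{i_0}<2\sqrt Q$. In the Haar basis, replace every block $H_{I,i_0}$ by $H_{I,i_0}F_{2^{i_0}}$. This gives another orthonormal basis.

If $i<i_0$, the unit vector $H_{I,i}v_i$ lies in the span of at most $2^{i_0}$ basis vectors, so it costs at most $2^{i_0/2}$. If $i\ge i_0$, it splits into $2^{i-i_0}$ blocks, each carrying a multiple of a tone with norm $2^{-(i-i_0)/2}$. By (9) it then costs at most $C2^{(i-i_0)/2}\log Q$. Summing with the weights $\min(1,Q2^{-i})$ and using Proposition 4 gives $CQ^{1/4}\log Q$.

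For the lower bound, take $w(x)=(1-|x|)_+$. With $b=n$, $\nu_0=0$ and integer $\tau$, formula (2) gives the spikes. For $n/Q\le b\le n/2$, consider the $n^2$ atoms with integers $0\le\tau<n$ and $-n/2<\nu_0\le n/2$. These are $Q$-atoms. Up to phases they are all the time-frequency shifts of one vector, so they form a tight frame. Their entries have modulus at most $3\sqrt{b/n}$, and their squared norm is $b^{-1}\sum_\nu w(\nu/b)^2\ge1/8$.

Let $\mathcal G_b$ be this family normalized to unit norm. Then $\sum_{a\in\mathcal G_b}aa^*=nI$. Fix a dictionary $D$ with at most $(1+\rho)n$ atoms and finite loss, and let $L\geq 1$ be three times that loss. All spikes and all members of the families $\mathcal G_b$ cost at most $L$. Apply Proposition 5 to the spikes and to $n^{-1/2}\mathcal G_{n/Q}$, with $\mu=9Q^{-1/2}$. This proves the lower bound.

(iii) Keep the same $D$ and $L$. For $a\in\mathcal G_b$ and $a'\in\mathcal G_{b'}$, Parseval's identity gives $|\langle a,a'\rangle|\le24\sqrt{b'/b}$. Put $\Gamma=(48L^2)^2$, and use all bandwidths $b=(n/2)\Gamma^{-j}$, $j\ge0$, that are at least $n/Q$. Their number satisfies
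$$
J\ge\frac{\log(Q/2)}{\log\Gamma}\ge \frac{c\log Q}L .
$$
Members of different families have inner products of modulus at most $1/(2L^2)$.

Say that an atom $u$ of $D$ *serves* $a$ if $|\langle u,a\rangle|\ge1/L$. Each of the $Jn^2$ members is served by some atom, because $1=\langle a,a\rangle\le L\max_u|\langle u,a\rangle|$. By tightness, an atom serves at most $nL^2$ members of one family.

Suppose an atom serves members of $s$ different families. Choose one from each and add them with suitable phases. The squared norm of the sum is at least $s^2/L^2$ and at most $s+s^2/(2L^2)$, so $s\le2L^2$. Thus
$$
Jn^2\le(1+\rho)n\cdot2nL^4,
$$
which proves (iii).

Finally, if $\rho\ge Q^{-o(1)}$, then $\Lambda(Q,\min(\rho,1)/\log Q)=o(\log Q)$, and (i) gives $\mathcal L=Q^{o(1)}$. The converse follows from (ii). ∎

**Proof of Theorem 2.** Put $\rho'=\rho n/(4d)$ and $L'=e^{C\Lambda(n,\rho')}$. Each $W_j/\kappa$ is a $(0,2)$-compressible contraction. By Propositions 1 and 3, the concatenation of the matrices $\kappa^{-1}W_jF_{n_j}$ is $(\rho'd,2L')$-compressible. Multiplying by $F_n^*$ shows that $\kappa^{-1}[\Psi\ \Phi]$ is $(2\rho'd,2L'^2)$-compressible. Passing to real atoms leaves at most $4\rho'd=\rho n$ additional atoms, and $4L'^2\le e^{C\Lambda(n,\rho n/d)}$. ∎

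**Proof of the Corollary.** By (H1) and (5), $\Psi=DR_1$ and $\Phi=DR_2$ for real matrices whose columns have $\ell_1$ norm at most $\kappa L$. The coefficients
$$
\theta'=(R_1\alpha_0,R_2\beta_0^{(1)},\dots,R_2\beta_0^{(K)})
$$
represent the true signals in $D$. The triangle inequality gives $\operatorname{pen}(\theta')\le\kappa L\operatorname{pen}(\theta_0)$.

By Gaussian concentration and a union bound over at most $2n$ atoms, with probability at least $1-3e^{-x}$ every atom $u$ satisfies
$$
\Big|\sum_k\langle u,\boldsymbol\varepsilon^{(k)}\rangle\Big|\le\sigma z\sqrt K,
\qquad
\Big(\sum_k\langle u,\boldsymbol\varepsilon^{(k)}\rangle^2\Big)^{1/2}\le\sigma(\sqrt K+z).
$$
On this event, $2\sum_k\langle\boldsymbol\varepsilon^{(k)},D\alpha+D\beta^{(k)}\rangle\le\operatorname{pen}(\theta)$ for all $\theta$. Comparing the objective (3) at $\hat\theta$ and at $\theta'$ yields
$$
\sum_k\|\hat{\mathbf f}^{(k)}-\mathbf f^{(k)}\|_2^2
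\le\operatorname{pen}(\hat\theta-\theta')+\operatorname{pen}(\theta')-\operatorname{pen}(\hat\theta)
\le2\operatorname{pen}(\theta').\qquad∎
$$
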